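# A method of feasible directions whose bounded iterates converge on tame quasidifferentiable problems without constraint qualifications

Claude

*Autonomous unpublished manuscript*

We modify Kiwiel's method of feasible directions for problems whose objective and constraint are smooth compositions of max-type functions. Two quadratic programs per iteration suffice to make every accumulation point inf-stationary. If the data are also semialgebraic or real analytic and the iterates are bounded, then the whole sequence has finite length and converges at a rate $O(k^{-\gamma})$ for some $\gamma>0$. When a strictly feasible point has been found, the limit also satisfies an approximate Karush–Kuhn–Tucker condition. Neither a constraint qualification nor Lipschitz continuity of the gradients is assumed. The proof rests on a Łojasiewicz inequality that is uniform with respect to unbounded multipliers.

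AMS 2020 subject classification. Primary: 65K05. Secondary: 90C26, 90C30.

KEY WORDS: Nondifferentiable optimization, Feasible directions methods, Degenerate constraints, Łojasiewicz inequality, Convergence of iterates.

## 1. Introduction

Consider the problem

$$\text{minimize } f(x)\quad\text{subject to } g(x)\le 0, \tag{1.1}$$

in which

$$f(x)=\tilde f(x,h(x)),\qquad g(x)=\tilde g(x,h(x)),\qquad h_i(x)=\max_{j\in J_i}h_{ji}(x), \tag{1.2}$$

$h=(h_1,\dots,h_M)$, and the sets $J_i$ are finite and nonempty. The *data* $\tilde f,\tilde g:R^N\times R^M\to R$ and $h_{ji}:R^N\to R$ are always assumed to be continuously differentiable. We call them *tame* if their restrictions to closed balls are definable in one polynomially bounded o-minimal structure on the real field. Semialgebraic data and real analytic data are tame [8].

Improving on [7], Kiwiel [10, Theorem 3.3] gave an implementable method for (1.1) all of whose accumulation points are inf-stationary. This is a condition of Fritz John type, and no constraint qualification is needed for it. The theorem does not say whether the iterates converge, or how fast.

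Later results on accumulation points cover difference-of-convex and related constraints [17], [18]. Problems over convex sets are treated in [9], [13], [16]. For smooth constraints, [14] bounds a Fritz John residual without the Mangasarian–Fromovitz condition.

Convergence of the whole sequence is usually derived from a Łojasiewicz inequality [1], [4]. For feasible methods with nonconvex constraints, the closest results known to us are those of Bolte and Pauwels [5] and of Yu, Pong and Lu [19]. They require smooth constraints with Lipschitz gradients, and they use the Mangasarian–Fromovitz condition to bound the multipliers. Gradient projection [4] needs no qualification, but it has to project onto the nonconvex feasible set.

The method given here retains the conclusion of [10] under the same hypotheses, and goes further in three respects.

First, for tame data every bounded sequence of iterates has finite length and converges at a polynomial rate. No constraint qualification or Lipschitz gradient is required. To our knowledge this is new for feasible methods with convex subproblems even in smooth nonlinear programming. Some change in the method of [10] is necessary for this conclusion, since its path can have infinite length for quadratic data (Example 2.2).

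Secondly, under the same assumptions, if a strictly feasible point is reached then the limit satisfies an approximate Karush–Kuhn–Tucker (KKT) condition in which the objective has multiplier one.

Thirdly, two quadratic programs per iteration suffice, whereas their number in [10] can be exponential in $M$.

Several ingredients are borrowed. The models and the probing subproblems are essentially those of [10]. Tightened constraints that are gradually relaxed occur in [6], and halving a tolerance when progress is small goes back to [20]. Examining one piece per iteration was proposed, with random choices, in [17]. The new ingredients are the inequality of Lemma 3.3 and the parameter rules that make it applicable.

Section 2 develops the algorithm and Section 3 analyzes it. Section 4 deals with arbitrary starting points and with maxima of functions of the form (1.2). Section 5 concludes the paper.

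We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm. Iteration numbers are superscripts on vectors and subscripts on scalars.

## 2. Derivation of the method

Let $\varphi$ stand for $f$ or $g$, and put

$$b^\varphi(x)=\nabla_x\tilde\varphi(x,h(x)),\qquad a_i^\varphi(x)=\frac{\partial\tilde\varphi}{\partial y_i}(x,h(x)),$$

$$J_i(x,\delta)=\{j\in J_i: h_{ji}(x)\ge h_i(x)-\delta\},\qquad W(x,\delta)=\prod_{i=1}^M J_i(x,\delta).$$

Members $w=(w_1,\dots,w_M)$ of $W(x,\delta)$ are called *selections*. The directional derivatives are

$$\varphi'(x;d)=\langle b^\varphi(x),d\rangle+\sum_i a_i^\varphi(x)h_i'(x;d),\qquad h_i'(x;d)=\max_{j\in J_i(x,0)}\langle\nabla h_{ji}(x),d\rangle .$$

As in [10], let $H(y,x)=\max\{f(y)-f(x),g(y)\}$. A point $\bar x$ is *inf-stationary* if

$$H'(\bar x,\bar x;d)\ge0\quad\text{for all } d. \tag{2.1}$$

The derivative is taken in the first argument. It equals $f'(\bar x;d)$, $\max\{f'(\bar x;d),g'(\bar x;d)\}$ or $g'(\bar x;d)$ according as $g(\bar x)$ is negative, zero or positive.

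Fix $\delta>0$ and write $q_{ji}(d;x)=h_{ji}(x)-h_i(x)+\langle\nabla h_{ji}(x),d\rangle$. Each selection gives a convex polyhedral model

$$\hat\varphi(d;x,w)=\varphi(x)+\langle b^\varphi,d\rangle+\sum_{a_i^\varphi>0}a_i^\varphi\max_{j\in J_i(x,\delta)}q_{ji}(d;x)+\sum_{a_i^\varphi\le0}a_i^\varphi q_{w_ii}(d;x), \tag{2.2}$$

with coefficients evaluated at $x$. For every compact set $X$ there are $r>0$ and a nondecreasing function $\omega\ge0$, with $\omega(t)\to0$ as $t\downarrow0$, such that

$$\varphi(x+d)\le\hat\varphi(d;x,w)+|d|\,\omega(|d|)\qquad(x\in X,\ |d|\le r,\ w\in W(x,\delta)). \tag{2.3}$$

To see this, expand $\tilde\varphi$ to first order at $(x,h(x))$, using the local Lipschitz continuity of $h$. If $a_i^\varphi\le0$, use $h_i(x+d)\ge h_{w_ii}(x+d)$. If $a_i^\varphi>0$, use the inclusion $J_i(x+d,0)\subset J_i(x,\delta)$, valid for small $r$. Then linearize the $h_{ji}$. The errors are controlled by the moduli of continuity of the gradients. In particular, one can take $\omega(t)=Lt^\eta$ if the gradients are Hölder continuous with exponent $\eta$ on bounded sets.

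We give the objective a *weight* $\rho\in(0,1]$ and the constraint a *margin* $s\ge0$. Directions are found by solving

$$\text{minimize }\ \hat H(d)+\tfrac12|d|^2,\qquad \hat H(d)=\max\{\rho[\hat f(d;x,w)-f(x)],\ \hat g(d;x,w)+s\}. \tag{2.4}$$

With one extra variable for each maximum, this is a convex quadratic program. Its solution $d$ is unique.

To describe its optimality conditions, let $D^\varphi(x)$ be the set of all pairs $(\xi,\alpha)$ of the form

$$\xi=b^\varphi(x)+\sum_{i,j}a_i^\varphi(x)\nu_{ji}\nabla h_{ji}(x),\qquad \alpha=\sum_{i,j}|a_i^\varphi(x)|\,\nu_{ji}\,[h_i(x)-h_{ji}(x)], \tag{2.5}$$

where $\nu_{ji}\ge0$ and $\sum_{j\in J_i}\nu_{ji}=1$ for each $i$.

Suppose that $w\in W(x,0)$ and $g(x)\le-s$, so that $\hat H(0)=0$. Every subgradient $\xi$ of $\hat\varphi(\cdot;x,w)$ at $d$ then belongs to a pair $(\xi,\alpha)\in D^\varphi(x)$ with $\hat\varphi(d;x,w)=\varphi(x)-\alpha+\langle\xi,d\rangle$. Let $d$ solve (2.4), let $\mu\in[0,1]$ be a Lagrange multiplier of the first term of $\hat H$, and define the *predicted decrease* $v=-\hat H(d)/\rho$. For suitable $(\xi^\varphi,\alpha^\varphi)\in D^\varphi(x)$ we have

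$$d=-\mu\rho\,\xi^f-(1-\mu)\xi^g. \tag{2.6}$$

Averaging the two terms of $\hat H(d)$ with the weights $\mu$ and $1-\mu$ gives

$$\rho v=|d|^2+e,\qquad e=\mu\rho\,\alpha^f+(1-\mu)(\alpha^g+|g(x)|-s)\ge0. \tag{2.7}$$

The algorithm reduces the weight when $\mu$ is small, and reduces the margin when $v$ does not exceed it. We state it for a strictly feasible starting point; other starting points are handled in Section 4.

ALGORITHM 2.1.

*Step 0 (Initialization).* Choose $\delta>0$ and $x^1$ with $g(x^1)<0$. Put $\rho_1=1$, $s_1=\min\{1,-g(x^1)\}$ and $k=1$.

*Step 1 (Direction finding).* Solve (2.4) for $x^k,\rho_k,s_k$ and any one $w\in W(x^k,0)$, obtaining $d^k,\mu_k,v_k$.

*Step 2 (Parameters and stepsize).* Set $y^k=x^k$, $\rho_{k+1}=\rho_k$ and $s_{k+1}=s_k$, except for the following changes.

(i) *Scaling iteration.* If $\mu_k<1/2$, set $\rho_{k+1}=\rho_k/2$ and $s_{k+1}=\min\{s_k,\rho_{k+1}\}$.

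(ii) *Null iteration.* If $\mu_k\ge1/2$ and $v_k\le s_k$, set $s_{k+1}=s_k/2$.

(iii) *Serious iteration.* If $\mu_k\ge1/2$ and $v_k>s_k$, set $y^k=x^k+t_kd^k$, where $t_k$ is the largest $t\in\{1,\frac12,\frac14,\dots\}$ with

$$\max\{\rho_k[f(x^k+td^k)-f(x^k)],\ g(x^k+td^k)+s_k\}\le-t\rho_kv_k/2. \tag{2.8}$$

*Step 3 (Probing).* Choose $W^k\subset W(x^k,\delta)$. For each $w\in W^k$, let $d(w)$ solve (2.4) with $x=x^k$, $\rho=1$, $s=0$. A point $y=x^k+td(w)$, where $t\in\{1,\frac12,\dots\}$ and $t\ge s_k$, is an *accepted probe* if

$$g(y)\le-s_k,\qquad f(x^k)-f(y)\ge|y-x^k|^2+\frac{|y-x^k|}{\log_2(2/s_k)}. \tag{2.9}$$

*Step 4.* Among $y^k$ and the accepted probes, let $x^{k+1}$ be a point with the least value of $f$. Replace $k$ by $k+1$ and return to Step 1.

The sets $W^k$ must obey the following rule.

(F) There is an integer $P$ such that a selection which lies in $W(x^k,\delta)$ for $P$ consecutive values of $k$ lies in $W^k$ for one of them.

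The choice $W^k=W(x^k,\delta)$ satisfies (F) with $P=1$. Alternatively, order $\prod_iJ_i$ cyclically and probe only the first member of $W(x^k,\delta)$ that follows the selection probed last. Then (F) holds with $P=\prod_i|J_i|$, and each iteration solves two quadratic programs.

Lemma 3.1 will show that the line search is finite. The sequences $\rho_k$ and $s_k$ are nonincreasing, and by induction

$$0<s_k\le\rho_k\le1,\qquad g(x^k)\le-s_k .$$

Put $\Delta_k=f(x^k)-f(x^{k+1})$. From (2.7)–(2.9) we obtain

$$|x^{k+1}-x^k|^2\le2\Delta_k\ \text{ for all }k,\qquad \Delta_k\ge t_kv_k/2\ \text{ for serious }k. \tag{2.10}$$

Every nonserious iteration halves the weight or the margin. Hence

$$\text{at most }2\log_2(1/s_k)\text{ of the first }k-1\text{ iterations are nonserious.} \tag{2.11}$$

The next example shows what can happen without the weight and the margin.

EXAMPLE 2.2. On $R^2$ let $f(x)=x_1$ and $g(x)=\max\{g_1(x),-x_1\}$, where $g_1(x)=3x_2^2-x_1^2$. The feasible set is a convex cone, and its vertex is the only solution. Run the algorithm of [10] with zero final tolerance and line search parameter $m\in(0,1]$. It solves (2.4) with $\rho=1$, $s=0$, and takes the largest $t\in\{1,\frac12,\dots\}$ with $H(x+td,x)\le-mt^2|d|^2$.

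Let $x$ be strictly feasible, with $x_1$ small and $x_2\ne0$. Omit the piece $-x_1$ for the moment. By (2.6) and (2.7),

$$d=(-\mu+2(1-\mu)x_1,\ -6(1-\mu)x_2),\qquad v=|d|^2+(1-\mu)|g_1(x)|.$$

Since also $v\le|g_1(x)|+|\nabla g_1(x)||d|$, we get $|d|=O(x_1)$, $v=O(x_1^2)$ and $\mu=O(x_1)$. The inequality $d_1\le-v\le0$ forces $\mu>0$, so $d_1=-v$. The omitted piece therefore stays below $-x_1/2$ along the step, and affects neither the subproblem nor the line search.

We have $g_1(x+td)\le-tv+3t^2d_2^2$. Thus $t=1/4$ always passes the test, and $t=1$ passes if $|x_2|\le x_1/20$. Consequently $x_2$ is multiplied by a number close to $-5$, $-2$ or $-1/2$, and the first case occurs whenever $|x_2|\le x_1/20$. Since $x_1^k$ decreases, the sequence started at $x$ satisfies

$$|x^{k+1}-x^k|\ge|x_2^k|\ge x_1^k/60\quad\text{for large }k.$$

Moreover $x_1^{k+1}\ge x_1^k(1-Cx_1^k)$ for a constant $C$, which implies $\sum_kx_1^k=\infty$. The path has infinite length.

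## 3. Convergence

We measure the violation of the KKT conditions at a feasible point by

$$E(x)=\inf\bigl\{|\xi^f+\lambda\xi^g|^2+\alpha^f+\lambda(\alpha^g+|g(x)|):\ \lambda\ge0,\ (\xi^\varphi,\alpha^\varphi)\in D^\varphi(x)\bigr\}.$$

For a smooth objective and $g=\max_jg_j$ with smooth $g_j$, this reads

$$E(x)=\inf_{\lambda_j\ge0}\Bigl\{\bigl|\nabla f(x)+\sum_j\lambda_j\nabla g_j(x)\bigr|^2+\sum_j\lambda_j|g_j(x)|\Bigr\}. \tag{3.1}$$

The first two results do not use tameness.

LEMMA 3.1. *Let $X$ be compact, let $r,\omega$ be as in (2.3), and let $\ell\ge1$ bound $|\xi|$ for $(\xi,\alpha)\in D^f(x)$, $x\in X$. Suppose that $x^k\in X$.*

(a) *At a serious iteration, (2.8) holds for every $t\in(0,1]$ with $t\ell\le r$ and $\ell\omega(t\ell)\le s_k^2/2$.*

(b) *At a serious or null iteration, $E(x^k)\le(4v_k+s_k)/\rho_k$.*

(c) *At a scaling iteration, some $(\xi^g,\alpha^g)\in D^g(x^k)$ satisfies*

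$$|\xi^g|\le3\ell\rho_k,\qquad \alpha^g+|g(x^k)|-s_k\le2\ell^2\rho_k^2 .$$

P r o o f. We omit the index $k$. The function $\hat f(\cdot;x,w)$ is $\ell$-Lipschitz and equals $f(x)$ at $0$, so $v\le\ell|d|$. By (2.7), $|d|\le\rho\ell$ and $e\le\rho^2\ell^2$.

(a) By (2.3), the convexity of $\hat H$ and $\rho\le1$, the left side of (2.8) is at most

$$-t\rho v+t|d|\,\omega(t|d|). \tag{3.2}$$

It remains to note that $|d|\le\ell$ and $\rho v>\rho s\ge s^2$.

(b) Take $\lambda=(1-\mu)/(\mu\rho)$. By (2.6), (2.7) and $\mu\ge1/2$,

$$E(x)\le\frac{|d|^2}{\mu^2\rho^2}+\frac{e+(1-\mu)s}{\mu\rho}\le\frac{4(|d|^2+e)}{\rho^2}+\frac s\rho=\frac{4v+s}{\rho}.$$

(c) Here $1-\mu>1/2$. Hence (2.6) gives $|\xi^g|\le2(|d|+\rho\ell/2)\le3\ell\rho$, and (2.7) gives $\alpha^g+|g(x)|-s\le2e\le2\ell^2\rho^2$. ∎

THEOREM 3.2. *If the sequence generated by Algorithm 2.1 has an accumulation point $\bar x$, then $s_k\to0$, and $\bar x$ is feasible and inf-stationary.*

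P r o o f. Clearly $g(\bar x)\le0$ and $f(x^k)\downarrow f(\bar x)$. Thus $\Delta_k\to0$, and $x^{k+1}-x^k\to0$ by (2.10). Let $X$ be a compact neighborhood of $\bar x$.

If $\inf_ks_k>0$, then all but finitely many iterations are serious by (2.11). For those with $x^k\in X$, Lemma 3.1(a) bounds $t_k$ away from zero. Since $\Delta_k\ge t_ks_k/2$, this contradicts $\Delta_k\to0$. Hence $s_k\to0$.

Suppose that $H'(\bar x,\bar x;\bar d)<0$ for some $\bar d$. Choose $\bar w\in W(\bar x,0)$ with $\langle\nabla h_{\bar w_ii}(\bar x),\bar d\rangle=h_i'(\bar x;\bar d)$ for all $i$. Then $\bar w\in W(x,\delta)$ for $x$ near $\bar x$. For all sufficiently small $\sigma\ge0$,

$$\max_{j\in J_i}q_{ji}(\sigma\bar d;\bar x)=q_{\bar w_ii}(\sigma\bar d;\bar x)=\sigma h_i'(\bar x;\bar d).$$

For $x$ near $\bar x$, the maximum over $J_i(x,\delta)$ lies between $q_{\bar w_ii}$ and the maximum over $J_i$, both of which are continuous in $x$. Therefore

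$$\hat\varphi(\sigma\bar d;x,\bar w)\to\varphi(\bar x)+\sigma\varphi'(\bar x;\bar d)\quad\text{as }x\to\bar x .$$

Let $\hat H_x$ be the function $\hat H$ in (2.4) for $x$, $\bar w$, $\rho=1$ and $s=0$, and let $d_x$ be the corresponding solution. We have shown that $\hat H_x(\sigma\bar d)\to\sigma H'(\bar x,\bar x;\bar d)$ for each small $\sigma\ge0$. In particular, $\hat H_x(0)\to0$. Comparing $d_x$ with $\sigma\bar d$ for a small fixed $\sigma>0$, we find $\varepsilon>0$ such that

$$\hat H_x(d_x)+\tfrac12|d_x|^2\le-\varepsilon\quad\text{for }x\text{ near }\bar x .$$

Since $\hat H_x(d)\ge\hat f(0;x,\bar w)-f(x)-\ell|d|$, it follows that $|d_x|\le B$ for a constant $B$.

Fix $t\in\{1,\frac12,\dots\}$ with $tB\le r$, $B\omega(tB)\le\varepsilon/4$ and $tB^2\le\varepsilon/4$. By (2.3) and convexity,

$$H(x+td_x,x)\le(1-t)\hat H_x(0)-t\varepsilon+t\varepsilon/4\le-t\varepsilon/2$$

for all $x$ in some neighborhood $U$ of $\bar x$ on which $\bar w\in W(x,\delta)$. Since $s_k\to0$, the point $x^k+td_{x^k}$ is an accepted probe whenever $k$ is large, $x^k\in U$ and $\bar w\in W^k$. For such $k$ we have $\Delta_k\ge t\varepsilon/2$.

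As $x^{k+1}-x^k\to0$, infinitely many blocks of $P$ consecutive iterates lie in $U$. By (F), $\Delta_k\ge t\varepsilon/2$ infinitely often, which is impossible. ∎

We turn to tame data. The following facts hold in every polynomially bounded o-minimal structure on the real field; see [8, Section 4], and [15] for (T3).

(T1) A definable family of nonempty sets admits a definable selection.

(T2) Derivatives of definable functions are definable. A definable function on $(0,t_0)$ is $C^1$ and monotone near $0$.

(T3) If $\psi(\sigma,t)$ is definable, there is a *finite* set $Q\subset R$ with the following property. For each parameter $\sigma$, either $\psi(\sigma,t)=0$ for all small $t>0$, or $\psi(\sigma,t)/t^p$ has a finite nonzero limit as $t\downarrow0$ for some $p\in Q$.

(T4) A continuous definable function on a compact set is Hölder continuous.

The next lemma is the key to the analysis. Without the functions $G_l$ it is the gradient inequality of Łojasiewicz, and we follow Kurdyka's argument along a curve of nearly smallest gradients [11]. Finite sets of exponents are exploited in a related way in [12]. The essential point here is that the multipliers $\pi_l$ are unrestricted.

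LEMMA 3.3. *Let $F,G_1,\dots,G_m$ be tame $C^1$ functions on $R^n$, and let $Z$ be a closed ball. There are $c\in(0,1)$ and $\beta\in[1,2)$ such that*

$$\Bigl|\nabla F(z)+\sum_l\pi_l\nabla G_l(z)\Bigr|^2+\sum_l|\pi_lG_l(z)|\ \ge\ cF(z)^\beta \tag{3.3}$$

*for all $\pi\in R^m$ and all $z\in Z$ with $0<F(z)<c$.*

P r o o f. The set $F(Z)$ is a compact interval. We may assume that it contains some interval $(0,t_0)$, since otherwise the assertion is void for small $c$. Write $V(z,\pi)=\nabla F(z)+\sum_l\pi_l\nabla G_l(z)$. For $\sigma\in(0,1)$ and $t\in(0,t_0)$ put

$$A(\sigma,t)=\Bigl\{(z,\pi)\in Z\times R^m:\ F(z)=t,\ \sum_l|\pi_lG_l(z)|\le\sigma t\Bigr\},\qquad \Gamma(\sigma,t)=\inf_{A(\sigma,t)}|V| .$$

These sets are nonempty, because $\pi=0$ is allowed. By (T1) there is a definable selection $(z(\sigma,t),\pi(\sigma,t))\in A(\sigma,t)$ at which $|V|\le\Gamma(\sigma,t)+t$.

Apply (T3) to the functions $G_l(z(\sigma,t))$, and choose $\bar p\ge1$ larger than the absolute values of all the resulting exponents. The number $\bar p$ does not depend on $\sigma$. We may therefore fix

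$$\sigma=1/(2\bar p)$$

and write $z(t),\pi(t)$ for the corresponding selection. By (T2), $z$ is $C^1$ for small $t$.

Let $\psi_l(t)=G_l(z(t))$, and suppose that $\psi_l$ does not vanish identically near $0$. By (T2), $t\psi_l'(t)/\psi_l(t)$ has a limit in $[-\infty,\infty]$. By l'Hôpital's rule this limit equals $\lim\log|\psi_l(t)|/\log t$, which is the exponent of $\psi_l$. Thus in every case $t|\psi_l'(t)|\le\bar p\,|\psi_l(t)|$ for small $t$. Differentiating $F(z(t))=t$, we obtain

$$\langle V(z(t),\pi(t)),z'(t)\rangle=1+\sum_l\pi_l(t)\psi_l'(t)\ge1-\bar p\sigma=\tfrac12. \tag{3.4}$$

The components of $z$ are bounded and monotone near $0$, so $|z'|$ is integrable there. Its exponent in (T3) is therefore greater than $-1$. Hence $|z'(t)|\le Ct^{-\theta}$ for small $t$, with some $\theta\in[\frac12,1)$. By (3.4), $\Gamma(\sigma,t)+t\ge t^\theta/(2C)$, and so $\Gamma(\sigma,t)\ge t^\theta/(4C)$ for small $t$.

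Now let $z\in Z$ with $t=F(z)>0$ small, and let $\pi$ be arbitrary. If $(z,\pi)\in A(\sigma,t)$, the first term in (3.3) is at least $t^{2\theta}/(4C)^2$. Otherwise the second term exceeds $\sigma t\ge\sigma t^{2\theta}$. Take $\beta=2\theta$. ∎

LEMMA 3.4. *Let the data be tame, let $X$ be compact, and let $f^*\in R$. There are $c\in(0,1)$ and $\beta\in[1,2)$ such that, for feasible $x\in X$,*

$$E(x)\ge c\,(f(x)-f^*)^\beta\quad\text{if }\ 0\le f(x)-f^*<c, \tag{3.5}$$

$$|\xi|^2+\alpha\ge c\,|g(x)|^\beta\quad\text{if }\ |g(x)|<c\ \text{ and }\ (\xi,\alpha)\in D^g(x). \tag{3.6}$$

P r o o f. Work in the variables $z=(x,y)\in R^N\times R^M$, on a ball containing all points $(x,h(x))$ with $x\in X$. Put $G_{ji}(x,y)=h_{ji}(x)-y_i$. If $(\xi,\alpha)\in D^\varphi(x)$ is given by (2.5) and $\pi^\varphi_{ji}=a_i^\varphi(x)\nu_{ji}$, then at $z=(x,h(x))$

$$\nabla\tilde\varphi(z)+\sum_{i,j}\pi^\varphi_{ji}\nabla G_{ji}(z)=(\xi,0),\qquad \sum_{i,j}|\pi^\varphi_{ji}G_{ji}(z)|=\alpha .$$

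For (3.5), apply Lemma 3.3 to $F=\tilde f-f^*$ and the functions $\tilde g$ and $G_{ji}$, with multipliers $\lambda$ and $\pi^f_{ji}+\lambda\pi^g_{ji}$. For (3.6), apply it to $F=-\tilde g$ and the $G_{ji}$, with multipliers $-\pi^g_{ji}$. The cases $F(z)=0$ are trivial. Take the smaller of the two constants and the larger of the two exponents. ∎

We can now prove the principal theorem.

THEOREM 3.5. *Suppose that the data are tame and that the sequence $\{x^k\}$ generated by Algorithm 2.1 is bounded. Then it converges to a feasible inf-stationary point $\bar x$, and there are $C,\gamma>0$ such that*

$$f(x^k)-f(\bar x)+\sum_{l\ge k}|x^{l+1}-x^l|\le Ck^{-\gamma}\quad\text{for all }k. \tag{3.7}$$

*In particular, $|x^k-\bar x|\le Ck^{-\gamma}$. Moreover, there are infinitely many null iterations, and $E(x^k)\le Ck^{-\gamma}$ at each of them.*

P r o o f. Let $X$ be a compact set containing the iterates. Put $f^*=\lim f(x^k)$ and $\tau_k=f(x^k)-f^*$, and take $c,\beta$ from Lemma 3.4. By Theorem 3.2, $s_k\to0$. Below, $C$ denotes various constants independent of $k$.

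(i) *A lower bound for the weight.* Consider a scaling iteration with $s_k<c/2$. If $|g(x^k)|\ge c$, Lemma 3.1(c) gives $2\ell^2\rho_k^2\ge c/2$. Otherwise Lemma 3.1(c) and (3.6) give

$$11\ell^2\rho_k^2\ge c\,|g(x^k)|^\beta\ge c\,s_k^\beta .$$

In both cases $\rho_k\ge c_1s_k^{\beta/2}$ with a fixed $c_1>0$.

Since $\beta<2$, there is $k_0$ such that $s_k<c/2$ and $c_1s_k^{\beta/2}\ge2s_k$ for all $k\ge k_0$. From $k_0$ on, scaling iterations therefore leave the margin unchanged. As $s_k\to0$, there are infinitely many null iterations. By induction,

$$\rho_k\ge c_2s_k^{\beta/2}\quad\text{for all }k,\qquad c_2=\min\{\rho_{k_0},c_1/2\}. \tag{3.8}$$

(ii) *The margin controls the objective gap.* At a null iteration, Lemma 3.1(b) and (3.8) give

$$E(x^k)\le5s_k/\rho_k\le Cs_k^{1-\beta/2}. \tag{3.9}$$

Together with (3.5), this yields for large null $k$

$$\tau_k\le Cs_k^\kappa,\qquad \kappa=(2-\beta)/(2\beta)>0. \tag{3.10}$$

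For any large $k$, let $l<k$ be the last preceding null iteration. Then $s_k=s_l/2$ and $\tau_k\le\tau_l$. Thus (3.10) holds for all $k$ after $C$ is increased.

(iii) *The length of a step.* We claim that for large $k$ with $x^{k+1}\ne x^k$,

$$|x^{k+1}-x^k|\le C\Delta_k\tau_k^{-\beta/2}. \tag{3.11}$$

Note that $\tau_k\ge\Delta_k>0$ for such $k$.

If $x^{k+1}=y^k$, the iteration is serious, so $s_k<v_k$. Then (3.5) and Lemma 3.1(b) give $c\tau_k^\beta\le5v_k/\rho_k$. By (2.7),

$$|d^k|^2\le\rho_kv_k\le\frac{5v_k^2}{c\,\tau_k^\beta}.$$

The weight has dropped out of this bound. Since $t_kv_k\le2\Delta_k$, (3.11) follows.

If $x^{k+1}$ is an accepted probe, then $|x^{k+1}-x^k|\le\Delta_k\log_2(2/s_k)$ by (2.9). By (3.10),

$$\log_2(2/s_k)\le C+\kappa^{-1}\log_2(1/\tau_k)\le C\tau_k^{-\beta/2},$$

and (3.11) holds again.

By concavity, $(1-\beta/2)\Delta_k\tau_k^{-\beta/2}\le\tau_k^{1-\beta/2}-\tau_{k+1}^{1-\beta/2}$. Summing (3.11), we obtain for large $k$

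$$\sum_{l\ge k}|x^{l+1}-x^l|\le C\tau_k^{1-\beta/2}. \tag{3.12}$$

Hence $x^k$ converges. Its limit $\bar x$ is feasible and inf-stationary by Theorem 3.2, and $f(\bar x)=f^*$.

(iv) *The rate.* By (T2) and (T4), we may take $\omega(t)=Lt^\eta$ for some $\eta>0$. Lemma 3.1(a) then gives $t_l\ge c_3s_l^{2/\eta}$ at serious iterations, with $c_3>0$. By (2.10), every serious iteration $l<k$ reduces $f$ by at least $c_3s_k^{1+2/\eta}/2$. The total reduction is at most $\tau_1$. Counting the other iterations by (2.11), we get $k\le Cs_k^{-1-2/\eta}$, that is,

$$s_k\le Ck^{-\eta/(2+\eta)} .$$

Substitution in (3.9), (3.10) and (3.12) proves the remaining assertions. ∎

The iterates are bounded whenever the set $\{x:g(x)\le0,\ f(x)\le f(x^1)\}$ is bounded. On regular problems the method attains rates of the usual Łojasiewicz type.

COROLLARY 3.6. *In Theorem 3.5, suppose also that the gradients of the data are locally Lipschitz, and that $g(\bar x)<0$ or $(0,0)\notin D^g(\bar x)$. Let $\beta\in[1,2)$ be any exponent for which (3.5) holds near $\bar x$ with $f^*=f(\bar x)$. If $\beta>1$, then $f(x^k)-f(\bar x)=O(k^{-1/(\beta-1)})$. If $\beta=1$, then $f(x^k)$ and $x^k$ converge R-linearly.*

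For $g=\max_jg_j$, the assumption on $g$ is the Mangasarian–Fromovitz condition.

P r o o f. If $\rho_k\to0$, pass to the limit in Lemma 3.1(c), using the compactness of the weights $\nu_{ji}$. This gives $g(\bar x)=0$ and $(0,0)\in D^g(\bar x)$, which is excluded. Hence $\inf_k\rho_k>0$, and part (ii) of the preceding proof gives $\tau_k\le Cs_k^{1/\beta}$.

We may now take $\omega(t)=Lt$. Since $|d^k|^2\le\rho_kv_k$, estimate (3.2) shows that (2.8) holds for $t\le\min\{1,r/\ell,1/(2L)\}$. A serious iteration therefore reduces $f$ by at least a fixed multiple of $s_k$, and at most $C\sigma^{1/\beta-1}$ serious iterations have margin $\sigma$.

The successive distinct margins eventually form a geometric progression. Summing over them and using (2.11), we get $k\le Cs_k^{1/\beta-1}$ if $\beta>1$, and $k\le C\log_2(2/s_k)$ if $\beta=1$. The assertions follow from $\tau_k\le Cs_k^{1/\beta}$ and (3.12). ∎

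REMARK 3.7. In the smooth case (3.1), Theorem 3.5 shows that $\bar x$ satisfies the complementary approximate KKT condition of [3]. It is therefore a KKT point under the cone-continuity property of [2].

The conclusion is informative even when no multipliers exist. For $f(x)=x_1^2+x_2$ and $g(x)=-x_2^3$, every point of the line $x_2=0$ is inf-stationary. However, $E(x)\ge4x_1^2$. Hence Algorithm 2.1 converges to the solution $0$ from every strictly feasible starting point.

REMARK 3.8. Polynomial boundedness cannot be omitted from Lemma 3.3. The $C^\infty$ functions $F(z)=z$ and $G(z)=\exp(-1/z^2)$, with $G(0)=0$, are definable in the o-minimal structure generated by the exponential. For $z>0$ and $\pi=-1/G'(z)$, the left side of (3.3) equals $z^3/2$.

## 4. Extensions

If the starting point has $g(x^1)\ge0$, first apply Algorithm 2.1 to the auxiliary problem with objective $g$ and constant constraint function $-1$. As soon as an iterate satisfies $g(x^k)<0$, restart the algorithm from it on problem (1.1). Unlike the method of [10], this first phase ignores $f$.

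COROLLARY 4.1. *For any starting point, every accumulation point of the two-phase method is inf-stationary for (1.1). If the data are tame and the iterates are bounded, then the sequence has finite length and converges to such a point at a rate $O(k^{-\gamma})$ for some $\gamma>0$.*

P r o o f. If the first phase ends, apply Theorems 3.2 and 3.5 to the second phase. Otherwise apply them to the auxiliary problem. Every accumulation point then satisfies $g(\bar x)\ge0$ and $g'(\bar x;d)\ge0$ for all $d$, and this implies (2.1). ∎

The results also hold when $\varphi=\max_l\varphi_l$ for $\varphi=f,g$, with finitely many functions $\varphi_l(x)=\tilde\varphi_l(x,h(x))$. Use the model $\hat\varphi=\max_l\hat\varphi_l$, and let $D^\varphi(x)$ be the convex hull of the pairs

$$(\xi,\ \alpha+\varphi(x)-\varphi_l(x)),\qquad(\xi,\alpha)\in D^{\varphi_l}(x).$$

Then (2.3), (2.6) and (2.7) remain valid. So does the limit of $\hat\varphi(\sigma\bar d;x,\bar w)$ used in Theorem 3.2, because indices $l$ that are inactive at $\bar x$ do not affect it for small $\sigma$. In Lemma 3.4, add two variables $y^f,y^g$, evaluated at $f(x),g(x)$, which take the place of $\tilde f,\tilde g$. Include the functions $\tilde\varphi_l(x,y)-y^\varphi$ among the $G$'s, with the coefficients of the convex combination as their multipliers in the representation of $(\xi,0)$. The other arguments are unchanged.

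## 5. Conclusions

With an adaptive weight and margin, the feasible directions approach of [10] yields, for tame data and bounded iterates, a path of finite length that converges at a polynomial rate. No constraint qualification is involved, because inequality (3.3) is uniform in the multipliers.

The rate is asymptotic: $\gamma$ is not computed explicitly, and the constants depend on the problem and on the run. With one probe per iteration, leaving the neighborhood of a nonstationary point may take a number of iterations exponential in $M$. The approximate KKT conclusion requires that a strictly feasible point be reached. We have not determined whether bounded iterates of the unmodified method of [10] always converge for tame data; Example 2.2 shows only that their path can have infinite length.
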